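# The Aspiration Ceiling: How Far Can Aspiration Dynamics Escape Neutral Drift?

Claude

*Autonomous unpublished manuscript*

## Abstract

When defectors outperform cooperators in every state of a game, neither the Moran process nor Fermi imitation can raise the long-run share of cooperators $p_C$ above $\frac12$. Foster, Knight and Krapohl recently proved this, and showed that aspiration dynamics can escape the bound. We ask how far it can escape. Consider $N$ heterogeneous players in such a two-action game, updating one at a time with mutation rate $\mu$. If they share one aspiration rule, the supremum of $p_C$ over games and rules is exactly the $(1-\mu)$-expectile of a fair binomial proportion. If their rules differ through personal aspiration levels, the largest excess over $\frac12$ has order $\min\{1,1/\sqrt{\mu N}\}$ for $\mu\le\frac14$. Arbitrary monotone personal rules gain at most a further factor of order $\log^{3/2}N$. At a fixed positive mutation rate, the escape therefore closes as the population grows. We also show that, in the public goods game with unequal contributions, the escape does not require a return $r>N$.

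## 1 Introduction

Whether a group maintains a public good depends both on its members' incentives and on how they learn. Evolutionary game theory describes learning by a population dynamic, and measures success by the stationary abundance of cooperators, $p_C$. The usual benchmark is the neutral-drift value $p_C=\frac12$.

Foster, Knight and Krapohl [1] turned this benchmark into a ceiling. They considered heterogeneous games in which every defector outperforms every cooperator in each state. They proved $p_C\le\frac12$ for a class of *extrinsic* dynamics that includes the Moran process and Fermi imitation. They then showed that two *intrinsic* dynamics exceed $\frac12$ in the public goods game when the return $r$ is greater than $N$.

The first, introspection dynamics, uses counterfactual payoffs. Its steady state in this game is known exactly [2, 3], and $p_C$ can approach $1-\mu$ for every $N$. The second, aspiration dynamics, uses only the payoff that a player actually receives. The numerical results of [1] show two features of this dynamic. Its margin above $\frac12$ shrinks with $N$ at the parameters simulated, and none of 280,000 parameter sets gives $p_C>\frac12$ with $r<N$. We ask whether aspiration dynamics has a ceiling of its own, and whether $r=N$ is a true threshold for it.

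Earlier analyses mainly concern weak selection or infinite populations. Du, Wu, Altrock and Wang [4] gave the steady state for identical players and a weak-selection criterion for $p_C>\frac12$. They named results at arbitrary intensity as a goal. Their criterion has been extended to personal aspirations and to networks, again under weak selection [5, 6]. Lim and Wittek [7] and Zhou, Wu, Vasconcelos and Wang [8] studied deterministic limits of symmetric games, the latter with a fixed number of different rules. In those equations, a fixed point at which defectors outperform cooperators has at most half the population cooperating. Such limits do not cover payoffs that depend on $N$ or on the players' identities, $N$ different rules, or mutation rates that fall with $N$. We allow all of these. Aspirations are fixed throughout; adapting aspirations support cooperation by a different mechanism [9].

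This paper has three main results. First, we find the exact ceiling for players who share a rule, for every $N$ and $\mu$. Second, we find the order of the ceiling for personal aspiration levels, and extend the upper bound to arbitrary monotone rules at a logarithmic cost. Third, we show that the threshold $r=N$ fails under unequal contributions, already for $N=8$ and $\mu=0.05$, the principal setting of [1].

Section 2 sets out the model. Section 3 treats a common rule, and Section 4 treats personal rules. Section 5 considers the public goods game with $r<N$.

## 2 The heterogeneous aspiration model

### 2.1 States and payoffs

We use the population model of [1], with $N\ge2$, writing $+1$ for cooperation and $-1$ for defection. The state space is $S=\{-1,1\}^N$, ordered componentwise. In state $\mathbf a$, player $i$ receives $\pi_i(\mathbf a)$, and the proportion of cooperators is $x(\mathbf a)$. Let $\mathbf a^i$ be the state obtained by switching player $i$. For $F:S\to\mathbb R$, put

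$$\nabla_iF(\mathbf a)=F(\mathbf a^i)-F(\mathbf a),\qquad \mathcal NF=\sum_i\nabla_iF .$$

**Definition 1 (Pointwise dominance).** A game satisfies *pointwise dominance* if, in each state $\mathbf a$, there is a number $v(\mathbf a)$ such that every cooperator earns at most $v(\mathbf a)$ and every defector earns at least $v(\mathbf a)$.

This is the hypothesis of the extrinsic ceiling in [1], with ties allowed. The main example is the linear public goods game with contributions $\alpha_i>0$:

$$\pi_i(\mathbf a)=c\sum_{j:\,a_j=1}\alpha_j-\alpha_i\mathbf 1_{a_i=1},\qquad c=\frac rN .$$

It satisfies pointwise dominance for every $r>0$. Defection is a strictly dominant strategy exactly when $r<N$.

### 2.2 Aspiration rules and mutation

Fix $0<\mu<\frac12$ and write $K=(1-\mu)/\mu$.

**Definition 2 (Aspiration dynamic).** An *aspiration rule* is a non-increasing function $g:\mathbb R\to[\mu,1-\mu]$. In an *aspiration dynamic*, each player $i$ has a rule $g_i$. At each step a player $i$ is chosen uniformly and switches action with probability $g_i(\pi_i(\mathbf a))$.

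The dynamic of [1] uses the *Fermi rule* with aspiration $A_i$ and intensity $\beta\ge0$:

$$g_i(u)=\mu+\frac{1-2\mu}{1+e^{\beta(u-A_i)}} .$$

Definition 2 also allows personal intensities and personal mutation rates in $[\mu,\frac12]$.

The chain is irreducible. Its steady state $\rho$ gives $p_C=\mathbb E_\rho x$, and satisfies

$$\mathbb E_\rho\sum_i g_i(\pi_i)\,\nabla_iF=0\qquad\text{for every }F. \tag{1}$$

Several examples use the *sharp limit* $\beta\to\infty$ of the Fermi rule, with no payoff of player $i$ equal to $A_i$. In this limit a *satisfied* player ($\pi_i>A_i$) switches with probability $\mu$, and a *dissatisfied* player with probability $1-\mu$. The limiting chain is irreducible, so its value of $p_C$ is the limit of the values at finite $\beta$.

Pointwise dominance enters our upper bounds only through the following lemma.

**Lemma 1.** *Under pointwise dominance, every non-decreasing $F$ satisfies*

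$$\mathbb E_\rho\sum_i g_i(v(\mathbf a))\,\nabla_iF(\mathbf a)\ge0 .$$

*Proof.* For a defector, $\nabla_iF\ge0$ and $g_i(v)\ge g_i(\pi_i)$. For a cooperator, both inequalities are reversed. Replacing $\pi_i$ by $v$ therefore lowers no term in (1). ∎

We also use two standard estimates. Hoeffding's lemma [10] states that a mean-zero variable $z$ with values in an interval of length $b$ satisfies $\mathbb Ee^{tz}\le e^{t^2b^2/8}$. For a sum $Z$ of $n$ independent fair signs, Hölder's inequality gives

$$\mathbb EZ^+=\tfrac12\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{2(\mathbb EZ^4)^{1/2}}\ge\frac{\sqrt n}{4}. \tag{2}$$

## 3 Populations with a common rule

### 3.1 The aspiration ceiling

Under a common rule, a cooperator is always at least as likely to switch as a defector in the same state. The population can favour cooperation only by slowing down in cooperative states. Mutation limits this slowdown to a factor $K$.

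Let $X$ be the proportion of heads in $N$ fair coin tosses. Define $p^*=p^*_{N,\mu}$ as the unique solution of

$$(1-\mu)\,\mathbb E(X-p^*)^+=\mu\,\mathbb E(p^*-X)^+ . \tag{3}$$

This is the $(1-\mu)$-*expectile* of $X$ [11], and it lies in $(\frac12,1)$. It is known to be the largest mean obtainable by reweighting the law of $X$ with weights whose ratios are at most $K$ [12].

> **Theorem 1 (Aspiration Ceiling).** *Suppose that the game satisfies pointwise dominance and that all players use the same aspiration rule. Then $p_C\le p^*_{N,\mu}$.*
>
> *For every $r>N$, this bound is approached in the linear public goods game with equal contributions and a common Fermi rule. Moreover,*
> $$\frac{1-2\mu}{4\sqrt N}\le p^*_{N,\mu}-\frac12\le\sqrt{\frac{\log K}{2N}} .$$

*Proof. Step 1: the ceiling.* Let $g$ be the common rule and put $G(\mathbf a)=g(v(\mathbf a))$. Define

$$\psi=\frac{(x-p^*)^+}{\mu}-\frac{(p^*-x)^+}{1-\mu}.$$

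This function is non-decreasing, and by (3) it has mean zero under the uniform distribution on $S$. Since $\mu\le G\le1-\mu$, we have $G\psi\ge x-p^*$.

We solve the Poisson equation for $\mathcal N$, as in the generator form of Stein's method [13]. The semigroup $P_t=e^{t\mathcal N}$ independently keeps each coordinate with probability $e^{-2t}$, and otherwise replaces it by a fair sign. It therefore preserves monotonicity. Hence $F=\int_0^\infty P_t\psi\,dt$ is non-decreasing, and $\mathcal NF=-\psi$. Lemma 1 gives

$$p_C-p^*\le\mathbb E_\rho[G\psi]\le0 .$$

*Step 2: the ceiling is approached.* Take $\alpha_i=1$, $c>1$ and $k=\lceil Np^*\rceil$. With $n$ cooperators, all payoffs lie in $[cn-1,cn]$. Choose a common aspiration $A\in(c(k-1),\,ck-1)$.

In the sharp limit, every player switches with the same probability $G$. It equals $\mu$ if $x\ge p^*$ and $1-\mu$ otherwise. Detailed balance gives $\rho\propto1/G$. As $(x-p^*)/G=\psi$ has uniform mean zero, $p_C=p^*$.

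*Step 3: the size of the ceiling.* The distribution in Step 2 satisfies $\rho\le K2^{-N}$. Jensen's inequality and Hoeffding's lemma give

$$e^{tN(p^*-1/2)}\le K\,\mathbb Ee^{tN(X-1/2)}\le Ke^{Nt^2/8}.$$

Taking $t=4(p^*-\frac12)$ proves the upper estimate. For the lower estimate, rearrange (3) to obtain

$$p^*-\tfrac12=(K-1)\,\mathbb E(X-p^*)^+\ge(K-1)\Big[\mathbb E(X-\tfrac12)^+-\tfrac12(p^*-\tfrac12)\Big].$$

Thus $p^*-\frac12\ge2(1-2\mu)\,\mathbb E(X-\frac12)^+$, and (2) completes the proof. ∎

### 3.2 The ceiling in the public goods game

Table 1 gives the ceiling for eight players at the mutation rates used in [1].

| $\mu$ | 0.1 | 0.05 | 0.005 | 0.001 |
|---|---|---|---|---|
| $p^*_{8,\mu}$ | 0.652 | 0.705 | 0.840 | 0.898 |

*Table 1. The supremum of $p_C$ over returns, contributions and common rules, to three decimal places.*

For $N=100$ and $\mu=0.05$, the ceiling is about $0.557$. No choice of return, contributions, common aspiration or common intensity can therefore keep the margin seen in [1] from vanishing as $N$ grows. Under a common rule, a fixed margin requires $\mu$ to be exponentially small in $N$.

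## 4 Robustness to personal rules

Personal aspirations allow one part of the population to slow down while the rest keeps switching. The population can then retain one favourable fluctuation while it waits for another. This resembles a feedback-controlled collective ratchet [14].

The effect is visible in the linear public goods game with $r>N$. Choose decreasing contributions with $(c-1)\alpha_i>c\sum_{j>i}\alpha_j$. We can then choose aspirations with

$$c\sum_{j\ne i}\alpha_j<A_i<c\sum_{j\le i}\alpha_j-\alpha_i ,$$

so that player $i$ is satisfied exactly when players $1,\dots,i$ all cooperate. Let $\kappa$ be the length of the initial run of cooperators. In the sharp limit, (1) with $F=\kappa$ gives

$$(1-\mu)\,\rho(\kappa<N)\le\mu N(N+1)/2 .$$

For $\mu=N^{-3}$ we obtain $p_C\to1$, although $p^*_{N,\mu}\to\frac12$. Personal rules therefore need a different bound.

### 4.1 The heterogeneous ceiling

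We track the largest weighted surplus of cooperators over a family of weights. The family is chosen so that changing the players' relative speeds cannot increase this surplus to first order. We smooth the maximum by a random perturbation, an idea from online learning [15, 16].

For $\eta>0$, call a random vector $\xi\in\mathbb R^N$ *$\eta$-admissible* if its coordinates are independent, $|\xi_i|\le3+\eta$, and $\mathbb Ee^{\eta\xi_i/2}\le1$ for all $i$.

**Lemma 2.** *Assume pointwise dominance, and let $0<\delta\le\mu$ and $\eta>0$. Let $W\subseteq[0,1]^N$ be compact and contain $(1,\dots,1)$. Suppose that*

1. *for each state $\mathbf a$, the map $(w_i)_i\mapsto\big((1+\delta-g_i(v(\mathbf a)))\,w_i\big)_i$ sends $W$ into itself; and*
2. *$\mathbb E\max_{w\in W}w\cdot\xi\le R$ for every $\eta$-admissible $\xi$.*

*Then $p_C\le\frac12+\eta+\dfrac{R}{\delta N}$.*

*Proof.* For $\mathbf y\in S$, put $f(\mathbf y)=\max_{w\in W}\sum_iw_i(y_i-\eta)$, and fix a maximiser $w^*=w^*(\mathbf y)$. Given $\mathbf a$, form a random $\mathbf y$ by switching each coordinate independently with probability $\frac14$. Define $F(\mathbf a)=\mathbb Ef(\mathbf y)$. This function is non-decreasing. Since $\mathbb Ey_i=a_i/2$,

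$$F(\mathbf a)\ge N\big(x(\mathbf a)-\tfrac12-\eta\big). \tag{4}$$

Fix $\mathbf a$ and write $G_i=g_i(v(\mathbf a))$. Using $w^*(\mathbf y)$ as a candidate at $\mathbf y^i$ gives $f(\mathbf y)-f(\mathbf y^i)\le2y_iw_i^*$. Consequently,

$$\nabla_iF(\mathbf a)=\tfrac12\mathbb E\big[f(\mathbf y)-f(\mathbf y^i)\mid y_i=-a_i\big]\le\mathbb E[y_iw_i^*\mid y_i=-a_i]=2\,\mathbb E[(y_i-a_i)w_i^*].$$

Put $\xi_i=G_i(2y_i-a_i-\eta)$. Multiplying by $G_i/2$ and summing gives

$$\tfrac12\sum_iG_i\nabla_iF(\mathbf a)\le\mathbb E[w^*\cdot\xi]-\mathbb E\sum_iG_iw_i^*(y_i-\eta). \tag{5}$$

The variable $2y_i-a_i$ has mean zero and takes the values $a_i$ and $-3a_i$. Hoeffding's lemma gives $\mathbb Ee^{\eta\xi_i/2}\le e^{\eta^2(G_i^2-G_i)/2}\le1$. Thus $\xi$ is $\eta$-admissible, and $\mathbb E[w^*\cdot\xi]\le R$.

By condition 1,

$$\sum_i(1+\delta-G_i)\,w_i^*(y_i-\eta)\le f(\mathbf y),$$

which rearranges to $\sum_iG_iw_i^*(y_i-\eta)\ge\delta f(\mathbf y)$. The right side of (5) is therefore at most $R-\delta F(\mathbf a)$. Lemma 1 gives $\mathbb E_\rho F\le R/\delta$, and the result follows from (4). ∎

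> **Theorem 2 (Heterogeneous Ceiling).** *Suppose that the game satisfies pointwise dominance.*
>
> *(i) If $g_i(u)=g(u-A_i)$ for one aspiration rule $g$ and arbitrary levels $A_i$, then*
> $$p_C\le\frac12+\sqrt{\frac8{\mu N}} .$$
>
> *(ii) For arbitrary aspiration rules $g_1,\dots,g_N$ and $N\ge3$,*
> $$p_C\le\frac12+33\sqrt{\frac{\log^3N}{\mu N}} .$$

*Proof of (i).* Order the players so that $A_1\le\dots\le A_N$. Take $\delta=\mu$ and

$$W=\{w:1\ge w_1\ge\dots\ge w_N\ge0\}.$$

The factors $1+\mu-g(v-A_i)$ lie in $[0,1]$ and are non-increasing in $i$, so condition 1 holds.

The extreme points of $W$ are the indicators of initial segments. Hence

$$\max_{w\in W}w\cdot\xi=\max_{0\le k\le N}\sum_{i\le k}\xi_i .$$

For admissible $\xi$, the sequence $\exp(\frac\eta2\sum_{i\le k}\xi_i)$ is a positive supermartingale starting at $1$. The maximum above therefore exceeds $t\ge0$ with probability at most $e^{-\eta t/2}$. Condition 2 holds with $R=2/\eta$. Apply Lemma 2 with $\eta=\sqrt{2/(\mu N)}$. ∎

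*Proof of (ii).* Put $\ell=\log N>1$, $\delta=\mu/2$ and $\eta=\sqrt{\ell^3/(\mu N)}$. We may assume $\eta\le1$. Let $h_i=g_i-\mu/2$, which takes values in $[\mu/2,1]$. Let $W$ consist of the zero vector and all vectors

$$w_i=\prod_{l=1}^n\big(1-h_i(v_l)\big),\qquad n\ge0,\quad v_1\le\dots\le v_n\ \text{ in } v(S).$$

This set satisfies condition 1. It is compact because $v(S)$ is finite and long products tend to zero. To verify condition 2, let $\xi$ be admissible, so that $|\xi_i|\le4$.

*Step 1: truncation.* Put $n_0=\lceil2\ell/\mu\rceil$. Since $\eta\le1$, we have $n_0\le2N$. A product with $n>n_0$ has every $w_i\le1/N$, and so $w\cdot\xi\le4$.

For $n\le n_0$, set $q_l=\min\{1,\ell/l\}$ and

$$\tilde w_i=\prod_{l=1}^n\big(1-\min\{h_i(v_l),q_l\}\big)\ge w_i .$$

If $\tilde w_i\ne w_i$, then $h_i(v_l)>q_l=\ell/l$ for some $l$. Both $h_i(v_l)$ and $q_l$ are non-increasing in $l$, so $\tilde w_i\le(1-\ell/l)^l\le1/N$. It follows that $w\cdot\xi\le\tilde w\cdot\xi+4$.

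*Step 2: sampling the factors.* We use a version of Maurey's sampling argument [17]. Form $J\subseteq\{1,\dots,n_0\}$ by including each $l$ with probability $q_l$. Let $U_{il}$ be uniform on $[0,q_l]$. All these choices are independent of each other and of $\xi$. The set

$$I=\{i:U_{il}>h_i(v_l)\text{ for every }l\in J\text{ with }l\le n\}$$

contains $i$ with probability exactly $\tilde w_i$.

For fixed $J$ and $U$, let $\mathcal I$ consist of the empty set and all sets $I$ obtained by varying $n\le n_0$ and the $v_l$. The law of $(J,U)$ does not depend on $w$, so Step 1 gives

$$\max_{w\in W}w\cdot\xi\le4+\mathbb E_{J,U}\max_{I\in\mathcal I}\sum_{i\in I}\xi_i .$$

*Step 3: counting.* For each $l$, the sets $\{i:U_{il}>h_i(v)\}$ increase with $v$. Together with the full set, they form a chain with at most $N+1$ members. As $1\in J$, we obtain $|\mathcal I|\le(N+1)^{|J|}+1\le(N+2)^{|J|}$. Jensen's inequality and admissibility give

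$$\mathbb E_\xi\max_{I\in\mathcal I}\sum_{i\in I}\xi_i\le\frac2\eta\log|\mathcal I| .$$

Finally, $\mathbb E|J|\le\ell(1+\log(2N))\le3\ell$ and $\log(N+2)\le2\ell$. Thus $\mathbb E\max_W w\cdot\xi\le4+12\ell^3/\eta$, and condition 2 holds with $R=16\ell^3/\eta$. Lemma 2 gives $p_C\le\frac12+33\eta$. ∎

### 4.2 Reaching the heterogeneous ceiling

We now show that Theorem 2(i) has the correct order in both $N$ and $\mu$. The construction uses a public good with a nonlinear benefit. It divides the players into teams which become satisfied in sequence. We have not optimised the constants.

**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. For every $N\ge2$ and $0<\mu\le\frac14$, there are a non-decreasing benefit $B:S\to[0,\infty)$, aspirations $A_i$ and a common intensity $\beta$ such that the Fermi rules in the game $\pi_i(\mathbf a)=B(\mathbf a)-\mathbf 1_{a_i=1}$ give*

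$$p_C\ge\frac12+\gamma\min\Big\{1,\frac1{\sqrt{\mu N}}\Big\}.$$

*Proof.* Put $L=\lfloor\min\{K,N/144\}\rfloor$, so that

$$\min\{N,1/\mu\}\le144(L+1). \tag{6}$$

It suffices to obtain, in the sharp limit, an excess of at least an absolute constant times $\sqrt{(L+1)/N}$. Theorem 1 provides this when $L<10^5$. Assume from now on that $L\ge10^5$.

*Step 1: the game.* Form $L$ teams of size $m=\lfloor N/L\rfloor\ge144$, and let $s=12/\sqrt m\le1$. For $1\le j\le L$ and $0\le k\le L$, put

$$Y_j=s\sum_{i\in\text{team }j}a_i,\qquad \tau_k=\sum_{j=k+1}^L2^{k-j}Y_j .$$

Define

$$\omega(t)=\begin{cases}0,&t\le-2,\\ (t+2)^2/16,&-2\le t\le6,\\ t-2,&t\ge6,\end{cases}\qquad\quad \Phi_k=\sum_{j\le k}Y_j+\tau_k+\omega(\tau_k)-k .$$

The function $\omega$ is non-negative and convex, with $0\le\omega'\le1$. Let $\kappa(\mathbf a)$ be the largest $k$ that maximises $\Phi_k(\mathbf a)$. Since $2\tau_k=Y_{k+1}+\tau_{k+1}$,

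$$\Phi_{k+1}-\Phi_k=\tau_k-\omega(\tau_k)+\omega(\tau_{k+1})-1 .$$

Each difference is non-decreasing in $\mathbf a$, so $\kappa$ is non-decreasing. The difference is non-negative whenever $\tau_k\ge2$. As $\tau_L=0$, we always have $\tau_\kappa<2$.

Take $B=3\kappa$, and give team $j$ the aspiration $3j-2$. Its members are satisfied exactly when $j\le\kappa$. Give any remaining players the aspiration $3L+1$. They are never satisfied, and so cooperate with probability $\frac12$ in the sharp limit. Write $P=\sum_{j\le\kappa}Y_j$ and $Q=\sum_{j>\kappa}Y_j$.

*Step 2: a drift estimate.* Fix a state with $k=\kappa(\mathbf a)<L$, and write $t=\tau_k(\mathbf a)<2$. We claim that

$$\mathcal N\big[\tau_k+\omega(\tau_k)\big](\mathbf a)\ge2 .$$

Since $\mathcal N\tau_k=-2\tau_k$, the left side equals $-2t(1+\omega'(t))$ plus a sum of Taylor remainders. These are non-negative by convexity, which proves the claim for $t\le-1$.

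For $-1<t<2$, the first term is at least $-6$. Each member of team $k+1$ moves $\tau_k$ by $\pm s$, within the quadratic part of $\omega$. Their remainders total $ms^2/16=9$, and the claim follows.

Let $\Phi=\max_k\Phi_k$. For $k=\kappa(\mathbf a)$, we have $\nabla_i\Phi(\mathbf a)\ge\nabla_i\Phi_k(\mathbf a)$. Therefore, in every state,

$$\sum_ig_i(\pi_i)\nabla_i\Phi\ge-2\mu P+2(1-\mu)\mathbf 1_{\kappa<L}.$$

By (1),

$$\mathbb E_\rho P\ge K\rho(\kappa<L)\ge L\,\rho(\kappa<L). \tag{7}$$

*Step 3: a complementary estimate.* From $\Phi_\kappa\ge\Phi_0$ and $\tau_\kappa<2$, we have $P\ge\kappa+\tau_0-3$.

All members of team $j$ switch with the same probability $G_j\in\{\mu,1-\mu\}$. Applying (1) to $Y_j^2$ gives $\mathbb E_\rho[G_j(Y_j^2-144)]=0$, so $\mathbb E_\rho Y_j^2\le144K$. Also $Y_j^2\le144N$. By (6), $\mathbb E_\rho|Y_j|\le144\sqrt{L+1}$, and the same bound holds for $\mathbb E_\rho|\tau_0|$. Hence

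$$\mathbb E_\rho P\ge L\,\rho(\kappa=L)-144\sqrt{L+1}-3. \tag{8}$$

Adding (7) and (8), and using $L\ge10^5$, gives $\mathbb E_\rho P\ge L/4$.

Finally, (1) applied to $\sum_jY_j$ gives $\mu\,\mathbb E_\rho P+(1-\mu)\,\mathbb E_\rho Q=0$. Since $K\ge3$, we have $\mathbb E_\rho(P+Q)\ge L/6$. Using $m\ge N/(2L)$,

$$p_C-\frac12=\frac{\mathbb E_\rho(P+Q)}{2Ns}\ge\frac{L\sqrt m}{144N}\ge\frac1{144}\sqrt{\frac L{2N}} .$$

∎

With personal aspiration levels, the supremum of $p_C$ over games with pointwise dominance thus tends to $\frac12$, as $N\to\infty$, if and only if $\mu N\to\infty$.

## 5 Aspiration dynamics in the public goods game with $r<N$

When $r<N$, a player earns less by cooperating than by defecting against any fixed choices of the others. Every transition from cooperation to defection is then at least as likely as its reverse. With equal contributions and a common rule, the birth–death formula of [4] implies $p_C\le\frac12$. With unequal contributions the chain need not be reversible, and this conclusion can fail.

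### 5.1 A common Fermi rule

**Theorem 4.** *Consider the linear public goods game in which all players use the same Fermi rule.*

*(i) If $N/2<r<N$ and $N>6(1+2\mu)/(1-2\mu)$, then some choice of contributions, $A$ and $\beta$ gives $p_C>\frac12$.*

*(ii) There is $\gamma_\mu>0$, depending only on $\mu$, such that for every $N\ge3$ and $0<r<N$, some choice of contributions, $A$ and $\beta$ gives*

$$p_C\ge\frac12+\frac{\gamma_\mu}{\sqrt N}-\frac1N .$$

*Proof. Step 1: the population.* Two large players contribute $\alpha_1=\lambda H$ and $\alpha_2=H$. The other $n=N-2$ players are small and contribute $1$. Let $Y\in\{0,1,2\}$ be the number of large cooperators, and put $Z=\sum_{i\ge3}a_i$.

For (i), take $\lambda=1$ and $\theta=\frac23$. For (ii), take $\max\{1,1/c-1\}<\lambda<1/c$ and $\theta=\frac n2+\frac14$. Set

$$A=c\big((\lambda+1)H+\theta\big)-H .$$

In both cases $0<c(\lambda+1)-1<c$, so $cn<A<cH-1$ for large $H$. For such $H$, the payoffs give the following pattern.

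- If $Y=0$, everyone is dissatisfied.
- If $Y\ge1$, all defectors and all small cooperators are satisfied.
- If $Y=1$, the large cooperator is dissatisfied.
- If $Y=2$, player 2 is dissatisfied exactly when fewer than $\theta$ small players cooperate. In (i) the same holds for player 1. In (ii) player 1 is dissatisfied throughout, provided $(\lambda-1)H>cn$.

*Step 2: a change of time.* Pass to the sharp limit. Put $G=1-\mu$ when $Y=0$ and $G=\mu$ otherwise. The probability distribution $\nu\propto G\rho$ is stationary for the continuous-time chain with switching rates $g_i(\pi_i)/G$.

In this chain the small players switch independently at rate $1$. The transitions $0\to1$, $1\to0$ and $1\to2$ of $Y$ have rates $2$, $K$ and $1$. The transition $2\to1$ has rate

$$d(Z)=\begin{cases}2+2(K-1)\mathbf 1_{Z=-n}&\text{in (i)},\\ 2K-(K-1)\mathbf 1_{Z>0}&\text{in (ii)}.\end{cases}$$

Write $\nu_y=\nu(Y=y)$ and $m_y=\mathbb E_\nu[Z\mathbf 1_{Y=y}]$. Stationarity for $\mathbf 1_{Y=y}$ and $Z\mathbf 1_{Y=y}$, with $y=0,2$, gives

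$$\begin{aligned}2\nu_0&=K\nu_1, & \nu_1&=\mathbb E_\nu[d(Z)\mathbf 1_{Y=2}],\\ 4m_0&=Km_1, & m_1-2m_2&=\mathbb E_\nu[d(Z)Z\mathbf 1_{Y=2}].\end{aligned} \tag{9}$$

Also $m_0+m_1+m_2=0$, so $m_2=-(K+4)m_0/K$. With $D=\nu_0+K(1-\nu_0)\le K$, returning to $\rho$ gives

$$\mathbb E_\rho Z=-\frac{(K-1)m_0}{D},\qquad \mathbb E_\rho(2Y-2)=-\frac{K(\nu_1-2\nu_2)}{D}. \tag{10}$$

The sum of these two expectations is $2N(p_C-\frac12)$.

*Step 3: case (i).* Put $q=\nu(Y=2,Z=-n)>0$. Equation (9) gives

$$\nu_1-2\nu_2=2(K-1)q,\qquad m_0=-\frac{K(K-1)nq}{2(K+5)} .$$

Therefore

$$2N\Big(p_C-\frac12\Big)=\frac{2K(K-1)q}{D}\left[\frac{(K-1)n}{4(K+5)}-1\right].$$

The bracket is positive exactly when $N>6(1+2\mu)/(1-2\mu)$.

*Step 4: case (ii).* Put $u=\mathbb E_\nu[Z^+\mathbf 1_{Y=2}]$. Equation (9) now gives

$$m_0=-\frac{K(K-1)\,u}{2(K+2)(K+3)} .$$

In the time-changed chain, each large player starts cooperating at rate $1$ and stops at rate at most $K$. We can therefore couple the large players to lie above two two-state chains with rates $1$ and $K$. These can be taken independent of each other and of the small players. Each has stationary cooperation probability $1/(K+1)$. By (2), $u\ge\sqrt n/(4(K+1)^2)$, and (10) gives

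$$\mathbb E_\rho Z\ge\frac{(K-1)^2\sqrt n}{8(K+1)^2(K+2)(K+3)} .$$

Since $2Y-2\ge-2$ and $n\ge N/3$, the bound follows in the sharp limit. Both conclusions pass to large finite $\beta$, after reducing $\gamma_\mu$. ∎

For example, take $N=8$, $r=6$, $\mu=0.05$, contributions $(10,10,1,1,1,1,1,1)$ and $A=5.5$. Then $cn=4.5<A<6.5=cH-1$, and the bracket in Step 3 equals $\frac18$. Cooperators are thus more abundant than defectors for all sufficiently large $\beta$. This is consistent with the sweep in [1], which used a different contribution profile.

Theorems 1 and 4 together determine the size of the escape under a common rule. For fixed $\mu$ and large $N$, the largest excess over $\frac12$ has order $N^{-1/2}$ both for $r>N$ and for $0<r<N$.

### 5.2 Personal rules with rare mutation

With personal rules and sufficiently rare mutation, cooperation can be almost complete even though defection is strictly dominant. The rules in the next theorem are step functions with up to three values, and are not Fermi rules.

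**Theorem 5.** *For every $N\ge7$ and $0<r<N$, there are contributions, a mutation rate $\mu>0$ and personal aspiration rules for which the linear public goods game has*

$$p_C>1-\frac{\log_2N+2}{N}.$$

*Proof.* Put $m=\lceil2\log_2N\rceil$ and $n=N-m\ge1$. Give player $i$ the level $l(i)=\min\{i,n+1\}$ and the contribution $\alpha_i=H^{l(i)}$, with $H$ large. Let $\sigma_i$ be the sum of $\alpha_j$ over the players at lower levels. Then $\sigma_i\le\alpha_i$, and $b_i=c\sigma_i-(1-c)\alpha_i$ is negative.

Call player $i$ *blocked* if someone at a higher level cooperates. Call $i$ *exposed* if $i$ is the only cooperator at level $l(i)$ or above, and someone at a lower level defects.

An exposed player earns less than $b_i$. A player who is neither exposed nor blocked earns at least $b_i$. Only players $i\le n$ can be blocked. They earn at least $(cH-1)\alpha_i$ when blocked, and at most $c\sigma_i$ otherwise. For large $H$, the three situations therefore have strictly ordered payoffs. Given $0<2\mu<\varepsilon<1$, we can choose an aspiration rule equal to $\frac12$ when $i$ is exposed, $\mu$ when $i$ is blocked, and $\varepsilon/2$ otherwise.

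Let $\mu\to0$, so that blocked players do not move. The limiting chain is irreducible: every allowed move can be reversed, and cooperators can be removed from the highest level downwards.

Let $d(\mathbf a)$ count the levels that contain a cooperator and lie above some defector. When an unblocked defector switches, $d$ increases by one if that player becomes exposed, and is otherwise unchanged. Detailed balance gives $\rho(\mathbf a)\propto\varepsilon^{d(\mathbf a)}$.

As $\varepsilon\to0$, this tends to the uniform distribution on $\{d=0\}$. That set consists of the $2^m$ states in which players $1,\dots,n$ all cooperate, and the $n$ states whose cooperators are exactly $1,\dots,k$ with $0\le k<n$. Its mean proportion of cooperators is at least

$$\frac{2^m}{2^m+n}\Big(1-\frac m{2N}\Big)\ge1-\frac1N-\frac m{2N}>1-\frac{\log_2N+2}{N}.$$

Choose $\varepsilon$, and then $\mu$, sufficiently small. ∎

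## 6 Conclusion

In games with pointwise dominance, aspiration dynamics has a ceiling of its own. Under a common rule it is exactly a binomial expectile. Under personal aspiration levels, with $\mu\le\frac14$, its height above $\frac12$ has order $\min\{1,1/\sqrt{\mu N}\}$. At any fixed positive mutation rate it tends to $\frac12$ as $N$ grows, uniformly over these games and over monotone personal rules. In this limit aspiration dynamics shares the extrinsic ceiling, and of the two intrinsic dynamics in [1] only introspection escapes it. In finite populations, on the other hand, unequal contributions let aspiration dynamics exceed $\frac12$ when $r<N$, which introspection cannot do [3].

Two questions remain. We do not know whether the logarithmic factor in Theorem 2(ii) is necessary. Also, the lower bound in Theorem 3 uses a nonlinear benefit, so the joint dependence on $N$ and $\mu$ for personal aspirations in the linear public goods game is still open.
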